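\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{About $\sqrt{2n}$ Meta-variables Are Necessary and Sufficient\\ for Smooth Surrogates without Bad Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization problem with $n$ variables can be replaced by a surrogate in which the variables are functions of $m\ll n$ meta-variables. Linear surrogates preserve convexity but lose solution quality. Nonlinear surrogates can approach every decision, but they risk trapping local search. We determine, to within three meta-variables, how small a smooth surrogate can be if it must avoid both defects for all smooth objectives. For every convex body in $\R^n$ and every $\epsilon>0$, we construct one smooth reparameterization with fewer than $\sqrt{2n}+3$ unconstrained meta-variables such that, for every convex objective with derivatives bounded by one, every second-order stationary point gives a feasible, $\epsilon$-optimal decision. For non-convex objectives the decision is $\epsilon$-stationary. With four fewer meta-variables, every $C^2$ reparameterization has a bad local minimum for some convex quadratic. A rescaled descent method solves our surrogate in polynomially many iterations in exact arithmetic. The cost of compression is numerical, and we determine it as well: for $6\lceil\sqrt n\rceil\le m\le n/2$ and polynomially small $\epsilon$, the best possible condition number is $(1/\epsilon)^{\Theta(n/m)}$.
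\end{abstract}

\section{Introduction}
Many decision-making systems solve one optimization problem again and again with changing parameters. An investor rebalances as forecasts move, a platform selects content for new audiences, and a defender reallocates patrols as an adversary adapts. In decision-focused learning the problem is also a layer of the model, so it is solved throughout training~\cite{amos,donti,wilder}.

Wang et al.~\cite{wang} proposed to shrink such a layer by writing the decision as $x=Py$, where $P$ is a learned matrix and $y$ is a short vector of \emph{meta-variables}. Convexity survives this substitution, but every decision outside the range of $P$ is lost. In an appendix they consider a nonlinear map $x=P(y)$ and caution that the resulting problem may be hard to solve. The difficulty is easy to see. A space-filling curve approaches every decision with one meta-variable, and it turns a convex objective into one with a great many bad local minima. This leaves a basic question about the surrogate approach: \emph{how few meta-variables can a surrogate have, if local search on it must recover the solution quality of the original problem?}

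One might expect the answer to be $n$. With fewer meta-variables, at every point there is a direction in which the decision cannot move to first order, and the objective may slope in exactly that direction. We show that for smooth objectives and smooth maps the answer is $\sqrt{2n}+O(1)$. A map of $m$ variables has about $m^2/2$ second derivatives, which is enough to \emph{detect} a slope in any of $n$ directions. The main task is to convert detection into sustained progress, from every starting point and without a second copy of the decision in which to accumulate it.

Our contributions are the following. They concern a fixed convex feasible region and objectives with bounded derivatives. First, for every $\epsilon>0$ we give an explicit map with fewer than $\sqrt{2n}+3$ meta-variables under which every second-order stationary point of the surrogate is an $\epsilon$-stationary point of the original problem, and hence $\epsilon$-optimal if the objective is convex. The map does not depend on the objective, and its dimension does not depend on $\epsilon$. For small $\epsilon$ this dimension is optimal to within three (Theorems~\ref{thm:main} and~\ref{thm:lower}). Second, we show that a rescaled descent method solves the surrogate from any starting point in polynomially many iterations, in exact arithmetic (Theorem~\ref{thm:solve}). Third, we bound the trade-off between the number of meta-variables and the conditioning of the surrogate, with matching exponents up to constants at high accuracy (Theorem~\ref{thm:condition}). In particular, for large $n$, the ratio $m\approx n/10$ used by Wang et al.\ admits surrogates that ordinary perturbed gradient descent solves to accuracy $\epsilon$ in polynomially many steps. These are results about dimension and landscape. We do not claim a speedup over solving the original problem directly.

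\paragraph{Related work}
Sakaue and Oki~\cite{sakaue} proved generalization bounds for learned projections of linear programs, and Ye and Bennouna~\cite{ye} study the smallest affine restriction that preserves their optimizers. Like~\cite{wang}, these works use linear maps and rely on structure in the family of instances.

The closest work on nonlinear maps is by Levin, Kileel and Boumal~\cite{levin}. They characterize the smooth parametrizations that send second-order stationary points to stationary points for every objective, a property they call ``$2\Rightarrow1$''. Their maps are surjective, so they need at least $n$ variables for an $n$-dimensional region. We ask for the same property up to an arbitrarily small error. To our knowledge, no smooth map with fewer than $n$ variables was known to have it. A square root also appears in the Burer--Monteiro method~\cite{burer,boumal}, where it bounds the rank of a factor in terms of the number of constraints of a semidefinite program.

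On the negative side, Christof~\cite{christof} obtains bad stationary points and local minima in least-squares training when a local linear or quadratic approximation of the model misses a direction. The count $m(m+3)/2$ of first and second derivatives is classical in the theory of tight immersions~\cite{kuiper}. Our lower bound on $m$ adapts these ideas. The new part is the construction showing that this local obstruction is essentially the only one.

Reduction to one variable by space-filling or trigonometric curves is well known in global optimization~\cite{strongin,mora}, where the reduced problem is solved by global search. Continuous open maps can raise dimension without creating local minima~\cite{walsh}, but such maps cannot be smooth. We borrow the encoding of stacks in real numbers from Siegelmann and Sontag~\cite{siegelmann}, and the use of a gauge function to enforce feasibility from gauge maps~\cite{tabas}. Our mechanism resembles the repeated merging of low-rank updates in ReLoRA~\cite{relora}, which stores the merged result in a full-size matrix.

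\section{Problem Statement}
A decision-maker solves $\min_{x\in S}f(x,\theta)$, where $S$ is compact and convex and $\theta=\Phi(\xi)$ is predicted from features $\xi$. Our guarantees hold for all $\theta$ at once, so we usually omit it. After eliminating equality constraints, translating and scaling, we may assume
\[
r\ball^n\subseteq S\subseteq\ball^n,\qquad 0<r\le1,
\]
where $\ball^n$ is the Euclidean unit ball. We take $n\ge2$, fix an accuracy $\epsilon\in(0,1]$, and write $\nu=n/(r\epsilon)$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

Let $\F$ be the class of functions that are $C^3$ near $S$ and whose first three derivatives have operator norm at most $1$ on $S$. Every $C^3$ objective belongs to $\F$ after scaling. We measure the quality of a decision by the Frank--Wolfe gap~\cite{jaggi},
\[
\gap_f(x)=\max_{x'\in S}\ip{\nabla f(x)}{x-x'},
\]
and call $x$ \emph{$\epsilon$-stationary} if $\gap_f(x)\le\epsilon$. For convex $f$ the gap is at least $f(x)-\min_Sf$.

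A reparameterization $P:\R^m\to S$ defines the unconstrained surrogate
\begin{equation}\label{eq:surrogate}
\min\nolimits_{y\in\R^m}\ f(P(y)).
\end{equation}
A point $y$ is a \emph{$\delta$-second-order stationary point} ($\delta$-SOSP) of a function $g$ if $\norm{\nabla g(y)}\le\delta$ and $\nabla^2g(y)\succeq-\delta I$. When $\delta=0$ we say SOSP. Every local minimum is an SOSP.

\begin{definition}
A $C^2$ map $P:\R^m\to S$ is \emph{$\epsilon$-faithful} if its image is compact and, for every $f\in\F$, every SOSP $y$ of $f\circ P$ satisfies $\gap_f(P(y))\le\epsilon$.
\end{definition}

Compactness ensures that Equation~\ref{eq:surrogate} has a minimizer, so the condition is never vacuous.

\section{Surrogate Construction}\label{sec:construction}
The meta-variables are $y=(w,u,v,t)$. They consist of a \emph{probe} $w$ of dimension $d$, a \emph{memory} $u,v\in\R^B$ with $1\le B\le n$, and a \emph{clock} $t\in\R$. Thus $m=d+2B+1$. The construction has one small parameter $a\le1/(10n)$, with $1/a$ an integer of size $\nu^{O(1)}$ that is fixed in Appendix~\ref{app:feasible}. We set $L=a^{-12}$.

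\paragraph{Probe}
The probe is a map $Q:W\to[-1,1]^n$ such that, for every $\gamma\ne0$, the function $\ip{\gamma}{Q}$ is negative at all of its SOSPs. We use two versions.

The \emph{sphere probe} has $W=\sph^d\subset\R^{d+1}$, where $d$ equals
\[
d_n=\min\{d\in\mathbb N: d(d+3)/2\ge n\},\qquad \sqrt{2n}-\tfrac32<d_n<\sqrt{2n}.
\]
The traceless symmetric matrices of order $d+1$ form a space of dimension $d(d+3)/2$. Choose Frobenius-orthonormal $A_1,\dots,A_n$ in this space and let $Q_i(w)=w^\top A_iw$.

The \emph{periodic probe} has $W=\R^d$ with $d=3n_0$ and $n_0=\lceil\sqrt n\rceil$. Index the coordinates of $w$ by $\{1,2,3\}\times\mathbb Z_{n_0}$. Assign to each $i\le n$ its own pair $(i_1,i_2)\in\mathbb Z_{n_0}^2$ and the triangle $\Delta_i=\{(1,i_1),(2,i_2),(3,i_1+i_2)\}$. No two triangles share an edge. Let
\[
Q_i(w)=\frac13\sum_{\{\alpha,\alpha'\}\subset\Delta_i}\cos(w_\alpha-w_{\alpha'}).
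\]

\paragraph{Clock}
Let $k=\lceil n/B\rceil$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $1\le j\le k$ and $t\in[0,2k]$, define
\[
\sigma_j(t)=1-\chi(t-j+1)+\chi(t-2k+j),\qquad s_j(t)=t-2k\,\chi(t-j+1).
\]
Both extend to smooth functions of period $2k$. Divide each period into the slots $[l-1,l)$, $1\le l\le2k$, and call $h=\min(l,2k+1-l)$ the \emph{head} during slot $l$. The head sweeps from $1$ to $k$ and back. At any time with head $h$,
\begin{equation}\label{eq:clock}
\begin{gathered}
\sigma_j=0\ \text{ for } j<h,\qquad \sigma_j=1\ \text{ for } j>h,\qquad \sigma_j'=0\ \text{ for } j\ne h,\\
|s_j|\le2k,\qquad s_j'=1-\beta_j,\quad\text{where } 0\le\beta_j=O(k)\ \text{ and }\ \beta_j=0\ \text{ for } j\ne h.
\end{gathered}
\end{equation}
Within a slot, $\sigma_h$ is a translate of $\chi$ or of $1-\chi$. The function $s_j$ is a sawtooth: it rises at unit speed and is reset only while the head is at $j$.

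\paragraph{Memory}
Assign to each coordinate $i\le n$ its own pair $(b,j)=(b(i),j(i))$, consisting of a block $b\le B$ and a position $j\le k$. Define
\begin{equation}\label{eq:memory}
M_i(u,v,t)=(1-\sigma_j(t))\cos(L^ju_b)+\sigma_j(t)\cos(L^{k+1-j}v_b).
\end{equation}
Each of $u_b$ and $v_b$ acts as a stack. Positions below the head are stored in $u_b$, and positions above it in $v_b$. The head position has the highest active frequency in both, so it can be changed freely while the others barely move.

\paragraph{Reparameterization}
The three parts are combined as
\begin{equation}\label{eq:core}
Z_i(y)=M_i+a\,Q_i+a^2s_{j(i)}(t)\,(Q_i-M_i).
\end{equation}
It remains to map into $S$. Let $\norm{\zeta}_S=\inf\{\lambda>0:\zeta\in\lambda S\}$ be the gauge of $S$, and let $N(\zeta)=1+\mathbb E\norm{\zeta+X}_S$ with $X$ a standard Gaussian vector. If $S=\{x:\ip{c_l}{x}\le1\ \forall l\}$ has at most $2^n$ constraints, we may instead take $N(\zeta)=1+\log\sum_l\exp\ip{c_l}{\zeta}$. The reparameterization is
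\begin{equation}\label{eq:map}
P(y)=\Psi(R\,Z(y)),\qquad \Psi(\zeta)=\zeta/N(\zeta),\qquad R=20n\nu.
\end{equation}
For a polytope this is a closed formula.

The mechanism is a ratchet driven by the objective. Let $\gamma$ be the gradient of the objective with respect to $Z$. Minimizing over the probe makes $\ip{\gamma}{Q}$ negative. Minimizing over the memory optimizes the coordinates at the head, which makes their transfer between the stacks and the reset of their sawtooth essentially free. Every other sawtooth is rising, so advancing the clock moves $Z$ in the direction $Q-M$. The clock can therefore stop only when this is no longer a descent direction. We show that this forces $P(y)$ to be nearly stationary.

\section{Analysis of Nonlinear Reparameterization}
We take up three questions in turn: (i) how many meta-variables are needed, (ii) how the surrogate can be solved, and (iii) what compression costs in conditioning. All proofs are in the appendix.

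\subsection{Number of Meta-variables}
Our main result uses the sphere probe in stereographic coordinates, with $B=1$.

\begin{theorem}\label{thm:main}
For every $S$ and every $\epsilon\in(0,1]$, there is a $C^\infty$, $\epsilon$-faithful map $P:\R^m\to S$ with $m=d_n+3<\sqrt{2n}+3$.
\end{theorem}

The theorem covers smooth objectives of all three types considered in~\cite{wang}: non-convex, convex and submodular. For the last two it gives a guarantee on decision quality.

\begin{corollary}\label{cor:quality}
Let $P$ be $\epsilon$-faithful, let $f\in\F$, and let $x=P(y)$ for any SOSP $y$ of $f\circ P$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $f$ is convex, then $f(x)\le\min_Sf+\epsilon$.
\item If $f$ is $\mu$-strongly convex with minimizer $x^*$ on $S$, then $\norm{x-x^*}\le\sqrt{\epsilon/\mu}$.
\item Suppose that, in the coordinates before normalization, $\phi=-f$ is differentiable, nonnegative, monotone and DR-submodular on a box containing $S$. Then $\phi(x)\ge\frac12(\max_S\phi-\epsilon)$.
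\end{enumerate}
\end{corollary}

In particular, suppose every $f(\cdot,\theta)$ lies in $\F$ and is $\mu$-strongly convex. Then replacing the optimization layer by the surrogate changes the decision-focused loss of \emph{every} predictive model by at most $\sqrt{\epsilon/\mu}$, on every data distribution.

Below $d_n$ meta-variables the guarantee fails, by an amount that does not depend on $P$.

\begin{theorem}\label{thm:lower}
Let $m<d_n$, and let $P$ be any map from a subset of $\R^m$ to $S$ that is $C^2$ on some nonempty open set. Then for some strongly convex quadratic $f\in\F$, the surrogate $f\circ P$ has a local minimum of value at least $\min_Sf+r/4$.
\end{theorem}

For $\epsilon<r/4$, the least dimension of an $\epsilon$-faithful map therefore lies between $d_n$ and $d_n+3$. For example, the portfolios over $505$ securities form a simplex of dimension $504$. There, $34$ meta-variables suffice at every accuracy, and $30$ do not.

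Several features of Theorem~\ref{thm:main} are needed to save even one variable.

\begin{proposition}\label{prop:necessary}
Let $m<n$, and let $P$ be a map from a subset of $\R^m$ to $S$ that is $C^2$ on a nonempty open set $O$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $P$ is affine on $O$, the conclusion of Theorem~\ref{thm:lower} holds.
\item For some linear $f\in\F$, the surrogate has a stationary point $y$ with $\gap_f(P(y))\ge r$.
\item For some nonsmooth, convex, $1$-Lipschitz $f$, the surrogate has a local minimum of value at least $\min_Sf+r/4$.
\end{enumerate}
\end{proposition}

Part (i) covers linear surrogates and ReLU networks. Part (ii) shows that saddle points cannot be avoided, and part (iii) that the smoothness of the objective cannot be dropped.

\subsection{Complexity of Solving the Surrogate}\label{sec:solve}
The natural step size for the memory depends on the clock. Around $y=(w,u,v,t)$ with head $h$, we use the local coordinates $e=(e_w,e_u,e_v,e_t)\in\R^m$ given by
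\[
\iota_y(e)=\big(\iota_w(e_w),\ u+L^{-h}e_u,\ v+L^{-(k+1-h)}e_v,\ t+e_t\big).
\]
For the periodic probe, $\iota_w(e_w)=w+e_w$. For the sphere probe, $\iota_w(e_w)=(w+Ue_w)/\norm{w+Ue_w}$, where the columns of $U$ are an orthonormal basis of $w^\perp$.

\emph{Rescaled descent} with parameter $\Gamma$ is the usual combination of gradient and negative-curvature steps, applied to $G=f\circ P\circ\iota_y$. If $\norm{\nabla G(0)}>1/\Gamma$, let $e=-\nabla G(0)/\norm{\nabla G(0)}$. Otherwise, if $\nabla^2G(0)$ has an eigenvalue below $-1/\Gamma$, let $e$ be a corresponding unit eigenvector with $\ip{\nabla G(0)}{e}\le0$. In either case move to $\iota_y(e/\Gamma^2)$ and repeat. If neither case applies, stop.

\begin{theorem}\label{thm:solve}
Let $P$ be given by Equation~\ref{eq:map}, with either probe and any $B$. There is $\Gamma=\nu^{O(1)}$ such that, for every $f\in\F$ and every starting point, rescaled descent in exact arithmetic stops after at most $6\Gamma^5$ steps, at a point $y$ with $\gap_f(P(y))\le\epsilon$.
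\end{theorem}

This includes the map of Theorem~\ref{thm:main}, with its probe stored as a unit vector. Each step uses the gradient and Hessian of a function of $m$ variables.

\subsection{Conditioning of the Surrogate}
When $B=1$, the memory is updated on scales as small as $L^{-n}$. The next result shows that a cost of this kind is unavoidable, and how it falls as meta-variables are added.

\begin{definition}
Let $\kappa\ge1$. A $C^3$ map $P:\R^m\to S$ is \emph{$\kappa$-conditioned at accuracy $\epsilon$} if its first three derivatives have norm at most $\kappa$ everywhere and, for every $f\in\F$, every $(1/\kappa)$-SOSP $y$ of $f\circ P$ satisfies $\gap_f(P(y))\le\epsilon$. Let $\kappa^*=\kappa^*(S,m,\epsilon)$ be the infimum of the values $\kappa$ for which such a map exists.
\end{definition}

\begin{theorem}\label{thm:condition}
For every $S$ and every $\epsilon\in(0,1]$:
\begin{enumerate}[label=(\roman*),nosep]
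\item If $6\lceil\sqrt n\rceil\le m\le n$, then $\kappa^*\le\nu^{O(n/m)}$.
\item For every $m\ge1$, we have $(\kappa^*)^7\ge\frac{\sqrt\epsilon}{116}\big(r/\sqrt{8\epsilon}\big)^{n/m}$.
\end{enumerate}
Consequently $\kappa^*=(1/\epsilon)^{\Theta(n/m)}$ whenever $6\lceil\sqrt n\rceil\le m\le n/2$ and $\epsilon\le(r/n)^8$.
\end{theorem}

Consider a bounded function on $\R^m$ with Lipschitz gradient and Hessian. Perturbed gradient descent finds a $\delta$-SOSP with probability $1-p$ in a number of steps polynomial in the range, the two Lipschitz constants, $1/\delta$ and $\log(m/p)$~\cite{jin}. It therefore solves the surrogate in part (i) in $\nu^{O(n/m)}$ steps with constant probability, without any rescaling. This is polynomial for every fixed compression ratio $n/m$.

\section{Discussion}
\paragraph{Comparison with learned surrogates}
A learned linear surrogate saves work by discarding decisions that the data do not call for. Our surrogate can approach every decision, and Theorem~\ref{thm:condition} shows that it must pay for this in precision. The two reductions can be composed. If a learned surrogate has a feasible region of dimension $n'\ge2$, Theorem~\ref{thm:main} reduces it to fewer than $\sqrt{2n'}+3$ meta-variables.

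\paragraph{Limitations}
The polynomials in our bounds are large, and we have not run experiments. The results concern solutions and their quality. They do not say that implicit differentiation through the surrogate recovers the Jacobian of the original layer, since the former has rank at most $m$. Our lower bounds take the worst case over objectives, so a restricted family may admit fewer meta-variables.

\section{Conclusion}
For smooth objectives on an $n$-dimensional convex region, $\sqrt{2n}+O(1)$ meta-variables are necessary and sufficient for a smooth surrogate whose local minima are all nearly stationary for the original problem. The same guarantee requires $n$ meta-variables if the map is linear or piecewise linear. Above the threshold, the remaining cost is conditioning, which at high accuracy is exponential in the compression ratio. It remains open whether regions with small covering numbers, such as the simplex, admit polynomially conditioned surrogates with $O(\sqrt n)$ meta-variables at fixed accuracy.

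\newpage
\appendix
\section*{Appendix}
We write $X\lesssim Y$ if $X\le Cn^CY$ for an absolute constant $C$. This is a one-sided bound, and the hidden factor never depends on $a$. A point $w\in W$ is called a $\delta$-SOSP of $q:W\to\R$ if $0$ is a $\delta$-SOSP of $q\circ\iota_w$. We use repeatedly that a $\delta$-SOSP remains one when some of the coordinates are held fixed.

\section{Stationary Points of the Probe}

\begin{lemma}\label{lem:probe}
For either probe, $|Q_i|\le1$, and the first three derivatives of $Q\circ\iota_w$ have norm $\lesssim1$ on the unit ball. If $\gamma\in\R^n$ and $w$ is a $\delta$-SOSP of $q=\ip{\gamma}{Q}$, then
\[
q(w)\le-\frac{\norm\gamma}{5n}+3n\delta.
\]
\end{lemma}
\begin{proof}
The bounds on $Q$ and its derivatives are immediate from the formulas.

\emph{Sphere probe.} Let $A=\sum_i\gamma_iA_i$, so that $\norm A_F=\norm\gamma$. We have
\[
q(\iota_w(e))=\frac{(w+Ue)^\top A(w+Ue)}{1+\norm e^2}.
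\]
At $e=0$ the gradient is $2U^\top Aw$ and the Hessian is $2(U^\top AU-q(w)I)$. Write $A-q(w)I$ in the basis $(w,U)$. Its corner entry is $0$, its off-diagonal block has norm at most $\delta/2$, and its remaining block is $\succeq-(\delta/2)I$. Hence $A-q(w)I\succeq-\delta I$, that is, $q(w)\le\lambda_{\min}(A)+\delta$.

Since $A$ is traceless, $\lambda_{\min}(A)\le0$ and $A$ has at most $d$ negative eigenvalues. Its nuclear norm therefore satisfies $\norm\gamma\le\norm A_*\le2d\,|\lambda_{\min}(A)|$. The claim follows because $d\le n$.

\emph{Periodic probe.} Let $H=\nabla^2q(w)$. The Laplacian of each cosine is $-2$ times that cosine, so $\operatorname{tr}H=-2q(w)$. The triangles are edge-disjoint, so $H_{\alpha\alpha'}=\frac13\gamma_i\cos(w_\alpha-w_{\alpha'})$ for each edge $\{\alpha,\alpha'\}$ of $\Delta_i$. Moreover,
\[
\sum_{\{\alpha,\alpha'\}\subset\Delta_i}\cos^2(w_\alpha-w_{\alpha'})
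=\frac34+\frac14\Big|\sum_{\alpha\in\Delta_i}\exp(2\sqrt{-1}\,w_\alpha)\Big|^2\ge\frac34.
\]
Summing the squares of the off-diagonal entries gives $\norm H_F^2\ge\norm\gamma^2/6$. Since $H\succeq-\delta I$,
\[
\norm\gamma/\sqrt6\le\norm H_*\le\operatorname{tr}H+2d\delta=-2q(w)+2d\delta.
\]
The claim follows from $2\sqrt6<5$ and $d\le3n$.
\end{proof}

\section{Stationary Points of the Ratchet}
Since $a|s_j|\le2na\le1/5$, Equation~\ref{eq:core} gives $|Z_i-M_i|\le2a$. In particular, $Z$ takes values in $[-2,2]^n$. The following lemma is the main step of the paper.

\begin{lemma}\label{lem:ratchet}
Let $F:\R^n\to\R$ be $C^2$, with $\norm{\nabla F}\le1$ and $\norm{\nabla^2F}\le1$ on $[-2,2]^n$. Suppose $0$ is an $a^{12}$-SOSP of $G=F\circ Z\circ\iota_y$. Let $z=Z(y)$ and $\gamma=\nabla F(z)$. Then
\[
\ip{\gamma}{z}+\frac{\norm\gamma}{5n}\lesssim a.
\]
\end{lemma}
\begin{proof}
Let $h$ be the head at $y$. For any directional derivative $\partial$ in the local coordinates, the chain rule at $0$ gives
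\begin{equation}\label{eq:chain}
\partial G=\ip{\gamma}{\partial Z},\qquad \partial^2G\le\ip{\gamma}{\partial^2Z}+\norm{\partial Z}^2.
\end{equation}

\emph{Step 1: the probe.} With the other variables fixed, $Z_i$ is a constant plus $a(1+as_{j(i)})Q_i(w)$. Put $\tilde\gamma_i=(1+as_{j(i)})\gamma_i$ and $q=\ip{\tilde\gamma}{Q}$. Along any unit direction of the probe we have $\norm{\partial Z}\lesssim a$. Equation~\ref{eq:chain} then gives $\partial G=a\,\partial q$ and $\partial^2G-a\,\partial^2q\lesssim a^2$. Hence $w$ is a $\delta$-SOSP of $q$ for some $\delta\lesssim a$. Since $\norm{\tilde\gamma-\gamma}\lesssim a$, Lemma~\ref{lem:probe} yields
\begin{equation}\label{eq:step1}
\ip{\gamma}{Q}+\frac{\norm\gamma}{5n}\lesssim a.
\end{equation}

\emph{Step 2: the memory.} Let $i$ be any coordinate with $j(i)=h$, and let $b$ be its block. Write $\sigma=\sigma_h(t)$, $\varphi=L^hu_b$ and $\psi=L^{k+1-h}v_b$, and define
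\[
E_u=|\gamma_i|+\gamma_i\cos\varphi,\qquad E_v=|\gamma_i|+\gamma_i\cos\psi.
\]
Both lie in $[0,2]$. We claim that
\begin{equation}\label{eq:excess}
(1-\sigma)E_u\lesssim a^6,\qquad \sigma E_v\lesssim a^6.
\end{equation}

Take $\partial=L^{-h}\,\partial/\partial u_b$, which is a coordinate derivative of $\iota_y$. Coordinates in other blocks do not depend on $u_b$. By Equation~\ref{eq:clock}, neither do the coordinates of block $b$ at positions $j>h$. For a coordinate $i'$ of block $b$ at a position $j<h$, both $|\partial Z_{i'}|$ and $|\partial^2Z_{i'}|$ are at most $2/L=2a^{12}$. For coordinate $i$ itself,
\[
\partial Z_i=-\lambda\sin\varphi,\qquad \partial^2Z_i=-\lambda\cos\varphi,\qquad
\lambda=(1-a^2s_h)(1-\sigma)\in\big[\tfrac12(1-\sigma),\,2\big].
\]
Let $p=\lambda\gamma_i$, so $|p|\le2$. Substituting into Equation~\ref{eq:chain} and using $|\partial G|\le a^{12}$ and $\partial^2G\ge-a^{12}$, we find $0<\eta\lesssim a^{12}$ such that
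\[
|p\sin\varphi|\le\eta,\qquad p\cos\varphi\le\eta+4\sin^2\varphi.
\]
We now use $|\sin\varphi|+|\cos\varphi|\ge1$ in two cases.
\begin{itemize}[nosep]
\item If $p\cos\varphi\le0$, then $|p|+p\cos\varphi=|p|(1-|\cos\varphi|)\le|p\sin\varphi|\le\eta$.
\item If $p\cos\varphi>0$, then $|p|\le|p\sin\varphi|+p\cos\varphi\le2\eta+4\sin^2\varphi$. Multiplying by $|p|$ gives $p^2\le4\eta+4|p\sin\varphi|\le8\eta$, so $|p|+p\cos\varphi\le2\sqrt{8\eta}$.
\end{itemize}
In both cases $\lambda E_u=|p|+p\cos\varphi\lesssim a^6$, which proves the first half of Equation~\ref{eq:excess}.

For the second half take $\partial=L^{-(k+1-h)}\,\partial/\partial v_b$. Now the positions $j<h$ do not depend on $v_b$, and the positions $j>h$ have derivatives at most $2/L$. The same argument applies with $\sigma$ and $\psi$ in place of $1-\sigma$ and $\varphi$.

Equation~\ref{eq:excess} has two consequences. First, since $|Q_i|\le1$,
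\begin{equation}\label{eq:reset}
\gamma_i(M_i-Q_i)\le\gamma_iM_i+|\gamma_i|=(1-\sigma)E_u+\sigma E_v\lesssim a^6.
\end{equation}
Second, a nonnegative $C^2$ function $g$ on $\R$ satisfies $(g')^2\le2g\sup|g''|$, because its quadratic Taylor upper bound is everywhere nonnegative. Applying this to $\chi$ and $1-\chi$ gives $(\sigma_h')^2\lesssim\min(\sigma,1-\sigma)$. Therefore $(\sigma_h'E_u)^2\lesssim(1-\sigma)E_u\lesssim a^6$, and likewise $(\sigma_h'E_v)^2\lesssim a^6$. Hence
\begin{equation}\label{eq:transfer}
|\gamma_i\,\partial_tM_i|=|\sigma_h'|\,|E_v-E_u|\lesssim a^3.
\end{equation}

\emph{Step 3: the clock.} Differentiating Equation~\ref{eq:core} in $t$ and using $s_j'=1-\beta_j$,
\[
\partial_tG=a^2\ip{\gamma}{Q-M}+\sum_i(1-a^2s_{j(i)})\,\gamma_i\,\partial_tM_i+a^2\sum_i\beta_{j(i)}\,\gamma_i(M_i-Q_i).
\]
By Equation~\ref{eq:clock}, only the coordinates with $j(i)=h$ contribute to the two sums. The first sum is $\lesssim a^3$ by Equation~\ref{eq:transfer}. The last term is $\lesssim a^8$ by Equation~\ref{eq:reset} and $0\le\beta_h\lesssim1$. Since $\partial_tG\ge-a^{12}$, dividing by $a^2$ gives
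\[
\ip{\gamma}{M-Q}\lesssim a.
\]
Adding this to Equation~\ref{eq:step1} and to $\ip{\gamma}{z-M}\lesssim a$ proves the lemma.
\end{proof}

\section{Feasibility and Solution Quality}\label{app:feasible}

\begin{lemma}\label{lem:gauge}
Either choice of $N$ is smooth and convex, and satisfies
\[
1+\norm\zeta_S\le N(\zeta)\le\norm\zeta_S+2n/r,\qquad N(\zeta)-\ip{\nabla N(\zeta)}{\zeta}\ge1,\qquad\norm{\nabla N}\le1/r.
\]
Its second and third derivatives are $O(r^{-3})$. In particular, $\Psi$ maps $\R^n$ into $S$.
\end{lemma}
\begin{proof}
The gauge is convex, positively homogeneous and $(1/r)$-Lipschitz.

For the Gaussian choice, the lower bound on $N$ is Jensen's inequality, and the upper bound follows from $\mathbb E\norm X\le\sqrt n$. The map $\nabla N$ is the Gaussian smoothing of a vector field bounded by $1/r$. So it is bounded by $1/r$, and its first two derivatives are $O(1/r)$. The function $s\mapsto\mathbb E\norm{\zeta+sX}_S$ is convex and even, hence nondecreasing for $s\ge0$. For $\lambda\ge1$ this gives
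\[
N(\lambda\zeta)-1=\lambda\,\mathbb E\norm{\zeta+X/\lambda}_S\le\lambda\,(N(\zeta)-1).
\]
Differentiating at $\lambda=1$ yields $\ip{\nabla N(\zeta)}{\zeta}\le N(\zeta)-1$.

For a polytope, $\norm\zeta_S=\max_l\ip{c_l}{\zeta}$ and $\norm{c_l}\le1/r$. The log-sum-exp lies between this maximum and the maximum plus $n$. Its derivatives are the cumulants of $c_l$ under the weights $\pi_l\propto\exp\ip{c_l}{\zeta}$, which gives convexity and the derivative bounds. Finally, $N(\zeta)-\ip{\nabla N(\zeta)}{\zeta}=1-\sum_l\pi_l\log\pi_l\ge1$.
\end{proof}

\begin{proposition}\label{prop:robust}
There are an integer $1/a=\nu^{O(1)}$ and a number $1\le\Gamma=\nu^{O(1)}$ such that the following hold for either probe, every $B$, every $f\in\F$ and every $y$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $0$ is a $(1/\Gamma)$-SOSP of $f\circ P\circ\iota_y$, then $\gap_f(P(y))\le\epsilon$.
\item The first three derivatives of $P\circ\iota_y$ and of $f\circ P\circ\iota_y$ have norm at most $\Gamma$ on the unit ball.
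\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:gauge} and $N\ge1$, there is $1\le\Lambda=\nu^{O(1)}$ that bounds the following quantities on $[-2,2]^n$: the value $N(Rz)$, and the first three derivatives of $z\mapsto\Psi(Rz)$ and of $z\mapsto f(\Psi(Rz))$. It depends on neither $a$ nor $f$. We will take $\Gamma\ge a^{-12}$.

(i) Lemma~\ref{lem:ratchet} applies to $F(z)=f(\Psi(Rz))/\Lambda$. With $z=Z(y)$, it gives
\begin{equation}\label{eq:smallball}
\ip{\nabla F(z)}{z-z'}\lesssim a\qquad\text{whenever }\norm{z'}\le1/(5n).
\end{equation}
Put $\zeta=Rz$, $x=\Psi(\zeta)=P(y)$, $g=\nabla f(x)$, $\omega=\ip gx$ and $T=R/(5n)=4\nu$. Let $\ell(\zeta')=N(\zeta)+\ip{\nabla N(\zeta)}{\zeta'-\zeta}$ be the tangent to $N$ at $\zeta$. Since $\zeta=N(\zeta)x$,
\[
N(\zeta)\,D\Psi(\zeta)[\zeta-\zeta']=\zeta-\zeta'-x\ip{\nabla N(\zeta)}{\zeta-\zeta'}=\ell(\zeta')\,x-\zeta'.
\]
Multiplying Equation~\ref{eq:smallball} by $\Lambda N(\zeta)\le\Lambda^2$ therefore gives
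\begin{equation}\label{eq:variational}
\ell(\zeta')\,\omega-\ip{g}{\zeta'}\le\tau\qquad\text{whenever }\norm{\zeta'}\le T,
\end{equation}
where $\tau=Cn^C\Lambda^2a$. We now fix the integer $1/a\ge10n$ so that $\tau\le r\epsilon/4$. This is possible with $1/a=\nu^{O(1)}$.

Lemma~\ref{lem:gauge} gives $\ell(0)\ge1$, so Equation~\ref{eq:variational} at $\zeta'=0$ implies $\omega\le\tau$. Also $\omega\ge-1$. For any $x'\in S$, Equation~\ref{eq:variational} at $\zeta'=Tx'$ implies
\[
\ip{g}{x-x'}\le\omega\Big(1-\frac{\ell(Tx')}{T}\Big)+\tau.
\]
By convexity, $\ell(Tx')\le N(Tx')\le T+2n/r$. By the gradient bound, $\ell(Tx')\ge\ell(0)-T/r$. So the bracket lies in $[-\epsilon/2,\,2/r]$. Since $-1\le\omega\le\tau$, its product with $\omega$ is at most $\max(\epsilon/2,\,2\tau/r)=\epsilon/2$. Hence $\gap_f(x)\le\epsilon/2+\tau\le\epsilon$.

(ii) On the unit ball the clock moves by at most $1$, so the head stays within $1$ of its value $h$ at $y$. By Equation~\ref{eq:clock}, the $u$-terms of Equation~\ref{eq:memory} with $j>h+1$ and the $v$-terms with $j<h-1$ vanish identically there. Every remaining cosine has frequency at most $L$ in the local coordinates. The first three derivatives of $\sigma_j$, $s_j$ and $Q\circ\iota_w$ are $\lesssim1$ in norm. So the first three derivatives of $Z\circ\iota_y$ have norm $\lesssim L^3=\nu^{O(1)}$. The chain rule and the definition of $\Lambda$ give the claim, for a suitable $\Gamma=\nu^{O(1)}$ with $\Gamma\ge a^{-12}$.
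\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the sphere probe and $B=1$. Equation~\ref{eq:map} defines a smooth map $\sph^{d_n}\times\R^3\to S$. It is periodic in $t$, and also in $u$ and $v$ because $L$ is an integer. Hence its image is compact.

Precompose with inverse stereographic projection, a diffeomorphism from $\R^{d_n}$ onto the sphere minus one point. This gives a smooth map on $\R^{d_n+3}$, and the image is unchanged because $Q(-w)=Q(w)$. Exact SOSPs are preserved by local diffeomorphisms, and $\iota_y$ is a local diffeomorphism at $0$. So Proposition~\ref{prop:robust}(i) applies at every SOSP.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quality}]
Let $x^*$ minimize $f$ on $S$. Part (i) is the inequality $f(x)-f(x^*)\le\ip{\nabla f(x)}{x-x^*}\le\epsilon$. For part (ii), optimality gives $\ip{\nabla f(x^*)}{x-x^*}\ge0$, so
\[
\mu\norm{x-x^*}^2\le\ip{\nabla f(x)-\nabla f(x^*)}{x-x^*}\le\epsilon.
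\]
For part (iii) we follow Hassani et al.~\cite{hassani}. The gap is invariant under affine changes of coordinates, so we may work in the original ones. A DR-submodular function is concave along nonnegative directions. Applying this to the segments from $x$ to $x\vee x^*$ and from $x$ to $x\wedge x^*$ gives
\[
\epsilon\ge\ip{\nabla\phi(x)}{x^*-x}\ge\phi(x\vee x^*)+\phi(x\wedge x^*)-2\phi(x)\ge\phi(x^*)-2\phi(x).\qedhere
\]
\end{proof}

\section{Lower Bounds on the Number of Meta-variables}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P$ be $C^2$ on the open set $O$, and choose $y_0\in O$ where the rank of $DP$ is largest. The rank is then constant near $y_0$. Put $x_0=P(y_0)$, $J=DP(y_0)$ and $E=(\ker J)^\perp$. By the constant rank theorem, for every neighborhood $O'$ of $0$ in $E$, the set $P(y_0+O')$ contains the image of a neighborhood of $y_0$. So $y_0$ is a local minimum of $f\circ P$ whenever it is a local minimum on the slice $y_0+E$.

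The first and second partial derivatives of $P$ at $y_0$ span a space of dimension at most $m+m(m+1)/2=m(m+3)/2<n$. Let $c$ be a unit vector orthogonal to this space, with its sign chosen so that $\ip{c}{x_0}\ge0$. Define
\[
f(x)=\tfrac12\ip{c}{x-x_0}+\tfrac{r}{16}\norm{x-x_0}^2.
\]
This is a strongly convex quadratic in $\F$. At $y_0$ the function $f\circ P$ has gradient $0$ and Hessian $\frac r8J^\top J$, which is positive definite on $E$. Hence $y_0$ is a local minimum, with value $0$. On the other hand, $-rc\in S$ and $f(-rc)\le-r/2+r/4=-r/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Define $y_0,x_0,J,E$ as above. Since $m<n$, there is a unit vector $c$ with $J^\top c=0$ and $\ip c{x_0}\ge0$.

(i) The second derivatives of $P$ vanish, so the preceding proof applies with this $c$.

(ii) For $f(x)=\ip cx$, the point $y_0$ is stationary, and $\gap_f(x_0)\ge\ip{c}{x_0+rc}\ge r$.

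(iii) Let $f(x)=\frac12\ip c{x-x_0}+\frac r8\norm{x-x_0}$. At $P(y_0+e)$ with $e\in E$ small, the first term is $O(\norm e^2)$, with a constant depending on $P$. The second is at least a positive multiple of $\norm e$. So $y_0$ is a local minimum with value $0$, while $f(-rc)\le-r/4$.
\end{proof}

\section{Iteration Complexity and Conditioning}

\begin{lemma}\label{lem:descent}
Let $G$ have second and third derivatives of norm at most $\Gamma$ on the unit ball, where $\Gamma\ge1$. If $0$ is not a $(1/\Gamma)$-SOSP of $G$, then the unit vector $e$ chosen in Section~\ref{sec:solve} satisfies $G(e/\Gamma^2)\le G(0)-\frac13\Gamma^{-5}$.
\end{lemma}
\begin{proof}
By Taylor's theorem, a gradient step changes $G$ by at most $-\Gamma^{-3}+\frac12\Gamma^{-3}$. An eigenvector step changes it by at most $-\frac12\Gamma^{-5}+\frac16\Gamma^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solve}]
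Take $\Gamma$ from Proposition~\ref{prop:robust}. By part (ii) of that proposition and Lemma~\ref{lem:descent}, each step lowers $f\circ P$ by at least $\Gamma^{-5}/3$. The values of $f$ on $S$ differ by at most $2$, so there are at most $6\Gamma^5$ steps. Part (i) applies at the final point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:condition}]
(i) Use the periodic probe, so that $d\le m/2$, and let $B=\lfloor(m-d-1)/2\rfloor$. If one meta-variable is left over, $P$ ignores it. Since $m\ge12$, we have $B\ge m/4-1\ge m/6$. Hence $k\le6n/m+1\le7n/m$.

For this probe, $\iota_y(e)=y+D_ye$ with $D_y$ diagonal and $L^{-k}I\preceq D_y\preceq I$. By Proposition~\ref{prop:robust}(ii), the first three derivatives of $P$ have norm at most
\[
\kappa:=\Gamma L^{3k}=\nu^{O(n/m)}.
\]
Let $y$ be a $(1/\kappa)$-SOSP of $g=f\circ P$. Then $\norm{D_y\nabla g(y)}\le1/\kappa$ and $D_y\nabla^2g(y)D_y\succeq-I/\kappa$. So $0$ is a $(1/\Gamma)$-SOSP of $g\circ\iota_y$, and Proposition~\ref{prop:robust}(i) gives $\gap_f(P(y))\le\epsilon$.

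(ii) Let $P$ be $\kappa$-conditioned at accuracy $\epsilon$. For $x'\in S$, the function $f(x)=\frac14\norm{x-x'}^2$ belongs to $\F$, takes values in $[0,1]$ on $S$, and has $\gap_f(x)\ge\frac12\norm{x-x'}^2$. The second and third derivatives of $f\circ P$ have norm at most $\Gamma_0=3\kappa^2$.

Start at the origin and apply the steps of Lemma~\ref{lem:descent} with parameter $\Gamma_0$, in the ordinary coordinates of $\R^m$. After at most $3\Gamma_0^5$ steps, each of length $\Gamma_0^{-2}$, we reach a $(1/\Gamma_0)$-SOSP $y$. It is also a $(1/\kappa)$-SOSP. Therefore
\[
\norm y\le3\Gamma_0^3=81\kappa^6,\qquad\norm{P(y)-x'}\le\sqrt{2\epsilon}.
\]
The ball of radius $81\kappa^6$ in $\R^m$ has a $(\sqrt{2\epsilon}/\kappa)$-net with at most
\[
\big(1+162\kappa^7/\sqrt{2\epsilon}\big)^m\le\big(116\kappa^7/\sqrt\epsilon\big)^m
\]
points. Since $P$ is $\kappa$-Lipschitz and $x'$ was arbitrary, the balls of radius $\sqrt{8\epsilon}$ around the images of these points cover $S\supseteq r\ball^n$. Comparing volumes gives
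\[
\big(116\kappa^7/\sqrt\epsilon\big)^m\ge\big(r/\sqrt{8\epsilon}\big)^n,
\]
which is (ii).

Finally, suppose $6\lceil\sqrt n\rceil\le m\le n/2$ and $\epsilon\le(r/n)^8$. Then $\nu\le\epsilon^{-9/8}$, so (i) gives $\kappa^*\le(1/\epsilon)^{O(n/m)}$. Also $n\ge144$, so $\epsilon^{1/8}\le\min(r/\sqrt8,\,1/116)$. Using $n/m\ge2$, part (ii) gives
\[
(\kappa^*)^7\ge\epsilon^{\,5/8-3n/(8m)}\ge\epsilon^{-n/(16m)}.\qedhere
\]
\end{proof}

\end{document}
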